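# The Price of Rotating the Rectangle: Mutual Information Estimation and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor estimators of mutual information (MI) treat the density as constant on a small axis-parallel rectangle around each sample. For strongly dependent variables, Gao, Ver Steeg and Galstyan proposed letting the rectangle rotate. We ask whether this weaker assumption is still enough to estimate MI. Suppose that nearly every point is the center of a rectangle of probability at least about $1/K$, on which the density is constant up to a relative $L^1$ error $\delta$. For axis-parallel rectangles, we give an estimator whose error vanishes with $\delta$, uniformly in $K$. For rotated rectangles, no such estimator exists, however many samples it uses. With two variables the minimax error is $(\frac12+o(1))\log\log K$ for every fixed $\delta$. With three it is $o(\log K)$. It is $o(\log K)$ for every number of variables if and only if the discretized Kakeya conjecture holds in every dimension.

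## 1 Introduction

The KSG estimator (Kraskov et al., 2004) surrounds each sample with a small axis-parallel rectangle and regards the density there as constant. Gao, Ver Steeg and Galstyan (2015a) showed that it needs a sample size exponential in the MI, because a strong relationship occupies only a thin slanted part of the rectangle. Their Local Nonuniformity Correction (LNC) replaces it with a rotated rectangle, centered at the sample and found by local principal component analysis.

This correction needs a suitable rotated rectangle to exist, and it needs the data to reveal enough about that rectangle. We grant the first requirement and ask about the second. *If good rotated rectangles exist, can any estimator do as well as an oracle that knows them?*

Our first contribution is a negative answer. A set of very small area can almost fill a rectangle centered at each point of a much larger set. Those rectangles then say nothing about the density near their centers. This produces two indistinguishable models that both satisfy the assumption, one with bounded MI and one with arbitrarily large MI.

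Our second contribution is an estimator that attains the lower bound for two variables, including its leading constant. The same estimator has vanishing error if the rectangles are axis-parallel, or if the density is nearly constant at every point of them. For a given rectangle probability, its sample size is polynomial in the logarithm of the largest density value.

Our third contribution is to show that the question for many variables is equivalent to the Kakeya conjecture.

Sec. 2 states the assumption. Sec. 3 proves the lower bound, and Sec. 4 gives the estimator. Sec. 5 treats higher dimensions. Related work and open points follow, and the remaining proofs are in the supplement.

## 2 Rectangle-based Estimation of Entropic Measures

### 2.1 Basic Definitions

We observe $N$ independent samples $x^{(1)},\dots,x^{(N)}$ from a density $p$ on $[0,1]^d$, where $d\ge2$. We extend $p$ by zero outside the cube. To isolate the joint term, which is the one LNC corrects, we take the marginals to be uniform. The MI, or total correlation, is then
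$$I(p)=\int p\log p .$$
Our upper bounds on the error in $\int p\log p$ do not use uniformity of the marginals.

A *rectangle* is a closed $d$-dimensional box of any orientation, and $|\cdot|$ denotes volume. The positive constants $c,C$ may change from line to line. In Secs. 2 and 4 and Appendix A they depend only on $d$. Elsewhere they may also depend on $\delta$.

### 2.2 Local Uniformity on Rectangles

Fix $K\ge3$, $L\ge1$ and $0<\delta\le1/10$. A point $x$ is *good* if it is the center of a rectangle $R_x$ with
$$p(x)|R_x|\ge\frac1K,\qquad \int_{R_x}|p-p(x)|\le\delta\,p(x)|R_x|. \tag{1}$$
So $R_x$ collects samples once $N\gg K$, and those samples are nearly uniform on it. This is a quantitative form of the local model behind LNC.

Let $\mathcal P_{\rm rot}(K,L,\delta)$ consist of the densities with uniform marginals such that $p\le e^L$ and all points outside a set of probability $\delta/L$ are good. We also use two subclasses:

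- In $\mathcal P_{\rm axis}$, the rectangles $R_x$ must be axis-parallel.
- In $\mathcal P_{\rm sup}$, they must satisfy $|p-p(x)|\le\delta p(x)$ throughout $R_x$.

Rotation can lower $K$ a great deal. Let $x_2=x_1+\sigma u \bmod 1$, with $x_1,u$ independent and uniform, so that $I=L=\log(1/\sigma)$. Axis-parallel rectangles require $K\ge ce^{I}$. Rectangles aligned with the strip allow $K=C(I/\delta)^2$.

### 2.3 The Oracle and the Minimax Error

An oracle that knows $R_x$ can count the other samples in it. By the Chernoff bound, this recovers $p(x)$ within a factor $1\pm3\delta$ at all good sample points, with high probability, once $N\ge CK\delta^{-2}\log N$. Averaging the logarithms, clipped to $[\log\delta,L]$, leaves an error $O(\delta\log(1/\delta))$ as $N\to\infty$. This holds whatever the value of $K$.

Without the oracle, define $\mathcal E_d(K)$ as the infimum of all $r$ for which some estimator, with some sample size $N$, satisfies
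$$\Pr\big(|\hat I-I(p)|>r\big)\le\tfrac13\qquad\text{for every }p\in\mathcal P_{\rm rot}(K,\log K,\delta).$$
This is the error that more data cannot remove. Since $0\le I\le\log K$ on this class, ignoring the data gives $\mathcal E_d(K)\le\frac12\log K$.

## 3 Limitations of Rotated Rectangles

**Theorem 1.** *For every $d\ge2$, every $\delta\in(0,1/10]$ and all large $K$,*
$$\mathcal E_d(K)\ge\tfrac12\log\log K-\tfrac12\log\log\log K-C.$$

We first show how a small set $E$ can hide dependence inside a large set $D$.

**Lemma 1.** *Let $K$ be large and $B\le K^{1/(2d^2)}$. Let $D,E\subset[0,1]^d$ be non-overlapping unions of cells of the grid of side $1/B$, with $h=|D|/|E|\ge e^2$. Suppose each $x\in D$ is the center of a rectangle $R_x\subset[0,1]^d$ with $|R_x|\ge B^{-d}$ and $|R_x\setminus E|\le\delta|R_x|$. Then*
$$\mathcal E_d(K)\ge\tfrac12(\log h-\log\log h-1).$$

*Proof.* By refining the grid, assume $B\ge\frac12K^{1/(2d^2)}$. Put $\kappa=1/\log h$. Form a pattern by spreading mass $1-\kappa$ uniformly on $D$ and mass $\kappa$ uniformly on $E$. The ratio of its two density values is
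$$\theta=\frac{1-\kappa}{\kappa h}<1.$$

*Uniform marginals.* Let $Q=B^d+1$ and
$$\Gamma=\{z\in\mathbb Z_Q^d:\ z_1+Bz_2+\dots+B^{d-1}z_d=0\}.$$
The translates of $\{0,\dots,B-1\}^d$ by $\Gamma$ are disjoint, by uniqueness of base-$B$ expansions. Since $B$ is invertible modulo $Q$ and $d\ge2$, each coordinate of a uniform element of $\Gamma$ is uniform.

Shrink the pattern so that its cells have side $1/Q$. Place a copy of mass $Q^{1-d}$ at each point of $\Gamma/Q$, modulo 1. The resulting density $p_0$ has uniform marginals.

*Hidden dependence.* Divide each cell of each copy of $D$ into $n^d$ subcubes. On each subcube, with local coordinates $u\in[0,1)^d$, multiply $p_0$ by
$$\theta^{-1}\mathbf 1\{(u_1+\dots+u_d+\xi)\bmod1<\theta\}.$$
The phases $\xi$ are uniform and independent across subcubes. Call the result $p_\xi$. The multiplier integrates to one in any single coordinate, so the marginals remain uniform. For every choice of phases,
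$$I(p_\xi)-I(p_0)=(1-\kappa)\log(1/\theta)\ge\log h-\log\log h-1. \tag{2}$$

*Membership in the class.* Both densities are at most $2B^d\le K$. Discard the copies cut by the boundary of the unit cube. Their total mass is at most $dB/Q\le d/B$.

Under $p_0$, use at each point the centered cube whose side is $1/B$ times that of a cell. It stays inside the cell, except on a set of probability at most $d/B$. Under $p_\xi$, use the same cubes on copies of $E$.

On copies of $D$, under $p_\xi$, use the copies of $R_x$. The density $p_\xi$ has a single nonzero value and takes it throughout the copies of $E$. So the second condition in (1) holds.

In all cases, density times volume is at least
$$\tfrac12B^{-2d}Q^{1-d}\ge B^{-2d^2}\ge1/K.$$
The discarded probability is at most $2d/B\le\delta/\log K$.

*Indistinguishability.* The multiplier has mean one over $\xi$. Hence
$$\mathbb E_\xi\prod_ip_\xi(x^{(i)})=\prod_ip_0(x^{(i)})$$
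unless two samples share a subcube. The two laws of the sample are therefore within $N^2n^{-d}$ in total variation. Given $N$, choose $n$ to make this less than $1/3$. An estimator with error below half of (2) would distinguish the laws with both error probabilities at most $1/3$, which is impossible. ∎

To construct $D$ and $E$, write points as $(z,t)\in\mathbb R^{d-1}\times\mathbb R$. For $w\in\{1,\frac12,\frac14,\dots\}$, a *pixel* is a closed cube of the grid $w\mathbb Z^d$, and a *pixel set* is a finite union of pixels. We will repeatedly use the following fact. If $E$ is a pixel set, the pixels within $Cw$ of a $C$-Lipschitz image of $E$ have volume $O(|E|)$.

A *compressed pair* consists of pixel sets $D,E\subset[-100,100]^d$, with $D\subset\{|t|\ge1\}$, having this property. Each pixel of $D$ meets a line
$$z=b+t\omega,\qquad|\omega|_\infty\le1,$$
that lies in $E$ for all $t\in[-1,1]$ outside a set of measure $\beta=\delta^2/8$. The *gain* of the pair is $|D|/|E|$.

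**Lemma 2.** *If $K$ is large and there is a compressed pair with $w\ge K^{-1/(4d^2)}$ and gain $h\ge C$, then*
$$\mathcal E_d(K)\ge\tfrac12(\log h-\log\log h)-C.$$

*Proof.* The projective map
$$\Psi(z,t)=(z/t,\,1/t)$$
sends the line $z=b+t\omega$ to $\{(\omega+sb,s)\}$, where $s=1/t$. Put $A=2/\delta$. Let $D'$ consist of the pixels meeting $\Psi(D)$. Let $E'$ consist of the pixels within $C_1w$ of $\Psi(E\cap\{|t|\ge1/(2A)\})$. Then $|D'|\ge c|D|$ and $|E'|\le C|E|$.

Each $x\in D'$ is within $Cw$ of a point $(\omega+s_0b,s_0)$ on an image line, with $|s_0|\le1$. Translate the part $|s-s_0|\le A$ of that line so that it is centered at $x$. Let $R_x$ have this segment as its long axis, and let its other sides have length $w$.

For $C_1$ large, the cross-section of $R_x$ indexed by $s$ lies in $E'$ unless $|s|<1$ or $1/s$ is an exceptional time. These values of $s$ have measure at most $2+(2A)^2\beta=4$. Thus
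$$|R_x\setminus E'|\le\frac4{2A}|R_x|=\delta|R_x|.$$
Everything lies in a grid-aligned cube of bounded side. Rescale it to the unit cube and apply Lemma 1 to $D'\setminus E'$ and $E'$, whose volume ratio is at least $ch-1$. ∎

*Proof of Theorem 1.* We use the classical Perron tree, in the binary form of Keich (1999). It suffices to work in the plane, since both sets can be multiplied by $[0,1]^{d-2}$. Set
$$n=\Big\lfloor\frac{\log_2K}{4d^2}\Big\rfloor,\qquad w=2^{-n},\qquad t_j=\frac{2j}n-1,$$
and consider the lines
$$\ell_a(t)=\sum_{j=1}^na_j2^{-j}(t-t_j),\qquad a\in\{0,1\}^n.$$
Let $E$ consist of the pixels they meet over $|t|\le1$, and let $D$ consist of those they meet over $2\le t\le3$.

For $t\in[t_{i-1},t_i]$, the sum of the first $i$ terms takes at most $2^i$ values. The remaining terms contribute at most $6\cdot2^{-i}/n$ in absolute value. The slice of $E$ at height $t$ therefore has length at most $C(1/n+2^{i-n})$. Integrating gives $|E|\le C/n$.

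For $t\ge2$, the numbers $t-t_j$ decrease in $j$ and are at least one. If $a$ and $a'$ first differ in position $j$, then
$$|\ell_a(t)-\ell_{a'}(t)|\ge(t-t_j)\Big(2^{-j}-\sum_{j<i\le n}2^{-i}\Big)\ge w.$$
So $|D|\ge c$. The gain is at least $cn$, and Lemma 2 applies. ∎

In this example $I(p_0)\le C$, while $I(p_\xi)\to\infty$. Essentially all of the dependence is hidden, even though $p_\xi$ is exactly uniform on its support.

## 4 An Improved Rectangle-based Estimator

**Choosing the rectangles jointly.** We fit all rectangles together and charge for the volume they cover. Let $\mathcal T_m$ consist of the functions
$$T=\max_{j\le m}a_j\mathbf 1_{R_j},$$
with heights $a_j\ge0$ and rectangles $R_j$. Restricting the parameters to a countable dense set ensures measurability and changes none of the bounds.

> **Algorithm 1: MI estimation by a penalized rectangle cover**
>
> **Input:** samples $x^{(1)},\dots,x^{(N)}$, with $N\ge2$.
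>
> For every $m\ge1$ and $T\in\mathcal T_m$, form the score
> $$\frac1N\sum_iT(x^{(i)})-\log\int_{[0,1]^d}e^T-C_0\|T\|_\infty\sqrt{\frac{m\log N}{N}}.$$
>
> **Output:** the supremum $\hat I$ of the scores.

This is the Donsker–Varadhan bound with a standard complexity penalty. The constant $C_0$ depends only on $d$, and the algorithm does not know $K$, $L$ or $\delta$.

**Theorem 2.** *Put $\Lambda=L+\log K$. With probability at least $1-1/N$,*
$$0\le I(p)-\hat I\le\Delta+C\Big(L+\log\frac1\delta\Big)\sqrt{\frac{m\log N}{N}},$$
*where $\Delta$ and $m$ may be taken from any applicable row below.*

| | Class | $\Delta$ | $m$ |
|---|---|---|---|
| (a) | $\mathcal P_{\rm axis}$ | $C\delta^{1/(2d)}$ | $K(C\Lambda/\delta^2)^d$ |
| (b) | $\mathcal P_{\rm sup}$ | $C\delta\log(1/\delta)$ | $(K/\delta)^C$ |
| (c) | $\mathcal P_{\rm rot}$, $d=2$ | $\log\log K+C$ | $K^C$ |
| (d) | $\mathcal P_{\rm rot}$, $d=2$ | $3\log\Lambda+C$ | $CK\Lambda^3$ |

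In case (c), adding $\frac12\log\log K$ to $\hat I$ centers the error interval. Together with Theorem 1, this settles the problem for two variables.

**Corollary 1.** *For every fixed $\delta\in(0,1/10]$,*
$$\mathcal E_2(K)=\big(\tfrac12+o(1)\big)\log\log K.$$

By (d), the optimal order of error is reached with $O(K\log^6K)$ samples, which is the oracle's sample size up to logarithms. Cases (a) and (b) show that the obstruction needs both rotation and an averaged tolerance.

**Reduction to geometry.** An *envelope of size $m$* is a function
$$g=\max_{j\le m}c_j\mathbf 1_{R_j},\qquad0\le c_j\le2e^L,$$
such that $p\le(1+3\delta)g$ at every good point.

**Lemma 3.** *If $p$ has an envelope $g$ of size $m$, the bound of Theorem 2 holds with*
$$\Delta=\log\Big(\delta+\int g\Big)+C\delta\log\frac1\delta.$$

*Proof.* Unions of $m$ rectangles cut out at most $S=(N+1)^{2d(d+1)m}$ subsets of $N$ points. By the Vapnik–Chervonenkis inequality, the chance that the empirical and true probabilities of some such union differ by more than $u$ is at most $8Se^{-Nu^2/32}$ (Devroye et al., 1996, Theorem 12.5). For $C_0$ large, all the differences are therefore at most $C_0\sqrt{m\log N/N}$, simultaneously in $m$, with probability at least $1-1/N$.

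Integrate over the level sets of $T$. Each score then lies between
$$J(T)=\int pT-\log\int_{[0,1]^d}e^T$$
and $J(T)$ minus twice the penalty. Jensen's inequality gives $J(T)\le I(p)$, so $\hat I\le I(p)$.

For the other direction, take $\tilde g=\max(g,\delta)$ and $T=\log(\tilde g/\delta)\in\mathcal T_m$. Then
$$I(p)-J(T)=\int p\log\frac p{\tilde g}+\log\int_{[0,1]^d}\tilde g.$$
Good points contribute at most $3\delta$ to the first term. The other points contribute at most $(\delta/L)(L+\log(1/\delta))$. The second term is at most $\log(\delta+\int g)$. ∎

Appendix A constructs the envelopes that prove Theorem 2.

## 5 Higher Dimensions

We use the following discretized form of the Kakeya conjecture.

**Kakeya$_d$.** For all $\lambda,\varepsilon>0$ there is $c>0$ with the following property. Suppose $n$ tubes of length one and radius $w$ in the unit ball of $\mathbb R^d$ have $w$-separated directions. If a set $F$ fills at least a fraction $\lambda$ of each tube, then
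$$|F|\ge c\,w^\varepsilon\,nw^{d-1}.$$

This statement follows from the Kakeya maximal conjecture. It implies that a compact set containing a unit segment in every direction has Minkowski dimension $d$. It holds for $d=2$ (Córdoba, 1977) and for $d=3$ (Wang and Zahl, 2025, Theorem 1.2).

For a pixel set $E$, let $H_\lambda(E)$ be the union of all segments having at least a fraction $\lambda$ of their length in $E$. The next statement is the corresponding form of the Nikodym conjecture.

**Nikodym$_d$.** For all $\lambda,\varepsilon>0$ there is $C$ such that, for every $w$ and every pixel set $E\subset[0,1]^d$,
$$|H_\lambda(E)|\le Cw^{-\varepsilon}|E|.$$

**Theorem 3.** *Fix any $\delta\in(0,1/10]$.*

1. *For each $d\ge2$, we have $\mathcal E_d(K)=o(\log K)$ if and only if Nikodym$_d$ holds.*
2. *Kakeya$_d$ implies $\mathcal E_d(K)=o(\log K)$. In particular, $\mathcal E_3(K)=o(\log K)$.*
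3. *We have $\mathcal E_d(K)=o(\log K)$ for all $d$ if and only if Kakeya$_d$ holds for all $d$.*

The proof is in Appendix B. Whenever the error is $o(\log K)$, Algorithm 1 achieves this with polynomially many samples. If the Kakeya conjecture is false, then in some dimension and for arbitrarily large $K$, unlimited data improve on the data-free error $\frac12\log K$ by at most a constant factor.

## 6 Related Work

**Geometry-adaptive MI estimators.** LNC was followed by local Gaussian fits (S. Gao et al., 2015b), local likelihood with nearest-neighbor bandwidths (W. Gao et al., 2016), and ellipsoidal neighborhoods (Lord et al., 2018). The guarantees in this line of work concern particular estimators and a fixed density. Gorle and Weissman (2026) find the bias of KSG for a Gaussian channel with shrinking noise. Our bounds concern all estimators and are uniform over the local model. They do not conflict with consistency for a fixed density, since the hard density in Lemma 1 depends on $N$.

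McAllester and Stratos (2020) limit distribution-free confidence bounds to $O(\log N)$. That ceiling rises with the sample size, whereas the error in Theorem 1 persists.

**Differentiation of integrals.** Maximal inequalities underlie upper bounds for nearest-neighbor entropy estimation (Jiao et al., 2018) and for coordinatewise bandwidth selection (Goldenshluger and Lepski, 2014). Cérou and Guyader (2006) connect nearest-neighbor classification to the differentiation theorem in metric spaces. The failure of that theorem for rotated rectangles is classical (Nikodym, 1927; Busemann and Feller, 1934). We know of no earlier work that derives a sharp minimax error from this failure, or an equivalence between an estimation problem and the Kakeya conjecture.

**Borrowed geometric ideas.** The upper bounds use Katz's (1999) maximal theorem and arguments of Solyanik (1993) and Córdoba (1977). The projective passage between the Kakeya and Nikodym problems appears in Tao (1999), following Carbery. The iteration in Appendix B.2 follows Hagelstein and Stokolos (2009). The use of products in Appendix B.5 follows Keleti (2016).

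## 7 Conclusion

Rotating the rectangle lets a local model describe strong relationships with few pieces. It also weakens the model so much that the data can no longer match the oracle. For two variables the loss is $\frac12\log\log K$ to leading order, which is unbounded but grows very slowly. Whether it stays negligible compared with $\log K$ in every dimension is the Kakeya problem.

The exact order for three variables remains between $\log\log K$ and $o(\log K)$. Our results concern sample complexity, and we do not claim that Algorithm 1 can be computed efficiently.

## References

- H. Busemann and W. Feller (1934). Zur Differentiation der Lebesgueschen Integrale. *Fund. Math.* 22.
- F. Cérou and A. Guyader (2006). Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10.
- A. Córdoba (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99.
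- L. Devroye, L. Györfi and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.
- S. Gao, G. Ver Steeg and A. Galstyan (2015a). Efficient estimation of mutual information for strongly dependent variables. *AISTATS*.
- S. Gao, G. Ver Steeg and A. Galstyan (2015b). Estimating mutual information by local Gaussian approximation. *UAI*.
- W. Gao, S. Oh and P. Viswanath (2016). Breaking the bandwidth barrier: geometrical adaptive entropy estimation. *NeurIPS*.
- A. Goldenshluger and O. Lepski (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* 159.
- A. Gorle and T. Weissman (2026). A Poisson transition and bias law for KSG mutual-information estimation. arXiv:2610.37941.
- P. Hagelstein and A. Stokolos (2009). Tauberian conditions for geometric maximal operators. *Trans. AMS* 361.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
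- J. Jiao, W. Gao and Y. Han (2018). The nearest neighbor information estimator is adaptively near minimax rate-optimal. *NeurIPS*.
- N. H. Katz (1999). Maximal operators over arbitrary sets of directions. *Duke Math. J.* 97.
- U. Keich (1999). On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. *Bull. LMS* 31.
- T. Keleti (2016). Are lines much bigger than line segments? *Proc. AMS* 144.
- A. Kraskov, H. Stögbauer and P. Grassberger (2004). Estimating mutual information. *Phys. Rev. E* 69.
- W. Lord, J. Sun and E. Bollt (2018). Geometric $k$-nearest neighbor estimation of entropy and mutual information. *Chaos* 28.
- D. McAllester and K. Stratos (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- O. Nikodym (1927). Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. *Fund. Math.* 10.
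- A. Solyanik (1993). On halo functions for differentiation bases. *Mat. Zametki* 54.
- T. Tao (1999). The Bochner–Riesz conjecture implies the restriction conjecture. *Duke Math. J.* 96.
- H. Wang and J. Zahl (2025). Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655.

# Supplementary Material

## A Proof of Theorem 2

### A.1 A Common Envelope

Fix one rectangle $R_x$ for each good point. By (1), at least nine tenths of it lies in the unit cube, and its volume is at least $e^{-\Lambda}$. All its sides therefore lie in $[ce^{-\Lambda},C]$.

Call $R_x$ and $R_y$ *close* if
$$|R_x\cap R_y|\ge(1-2\delta)\max(|R_x|,|R_y|).$$
If they are not close, say $|R_x\setminus R_y|>2\delta|R_x|$, then (1) gives $\int_{R_x\setminus R_y}p>\delta/K$.

A class of VC dimension $v$ contains at most $e(v+1)(2e/u)^v$ sets whose pairwise symmetric differences have probability greater than $u$ (Haussler, 1995). Rectangles have finite VC dimension. So there is a maximal family $R_{y_1},\dots,R_{y_m}$ with no close pair, and $m\le(K/\delta)^C$. Put
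$$g=\max_jp(y_j)\mathbf 1_{R_{y_j}}.$$

This is an envelope. Indeed, each $R_x$ is close to some $R_y$ in the family. Then $x\in R_y$, since a closed convex set missing the center of $R_x$ covers at most half of it. Also, the mean of $p$ on $R_x\cap R_y$ is within relative error $\delta/(1-2\delta)$ of both $p(x)$ and $p(y)$. Hence
$$p(x)\le\frac{1-\delta}{1-3\delta}\,p(y)\le(1+3\delta)g(x).$$

For $\tau>0$, the set $\{g>\tau\}$ is a union of rectangles from the family. By (1) and Markov's inequality, each has at least a fraction $1-\sqrt\delta>1/2$ of its volume in
$$F_\tau=\{p>(1-\sqrt\delta)\tau\}.$$
Integrating over $\tau$ shows that
$$|\{g>\tau\}|\le h|F_\tau|\ \text{ for all }\tau\quad\Longrightarrow\quad\int g\le\frac h{1-\sqrt\delta}. \tag{3}$$

### A.2 Cases (a) and (b)

In case (b), $g\le p/(1-\delta)$, and Lemma 3 gives the claim.

For (a), put $\gamma=\delta^{1/(2d)}$. On a line, suppose finitely many intervals each have at most a fraction $\gamma$ outside a set $F$. Their union has a subcover with overlap at most two, so its length is at most $\frac{1+\gamma}{1-\gamma}|F|$.

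For each rectangle $R$ making up $\{g>\tau\}$, put $B_0=R\setminus F_\tau$. Let $B_j$ be the union of the fibers of $R$ in direction $j$ that have more than a fraction $\gamma$ in $B_{j-1}$. Inductively, membership in $B_j$ does not depend on the first $j$ coordinates, and $|B_j|\le\gamma^{d-j}|R|$. Applying both facts with $j=d-1$ shows that $B_d$ is empty.

Let $U_j=\bigcup_R(R\setminus B_j)$. The one-dimensional bound in direction $j$ gives $|U_j|\le\frac{1+\gamma}{1-\gamma}|U_{j-1}|$. Since $U_0\subset F_\tau$ and $U_d=\{g>\tau\}$, we may take $h=(\frac{1+\gamma}{1-\gamma})^d$ in (3). This gives the stated $\Delta$.

To improve the bound on $m$, group the rectangles by their side lengths, up to factors $1+c\delta$. There are at most $(C\Lambda/\delta)^d$ groups. Two rectangles in a group are close if their centers differ, in each coordinate, by at most $c\delta$ times the corresponding side. So any point belongs to at most $(C/\delta)^d$ members of a group. Each member has probability at least $0.9/K$, so a group has at most $K(C/\delta)^d$ members.

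### A.3 Case (c)

The class grows with $\delta$, so take $\delta=1/10$. Then $m\le K^C$.

For a set $\Omega$ of at most $m$ unit vectors in the plane, with $m\ge2$, let
$$M_\Omega f(x)=\sup_{v\in\Omega,\ r>0}\frac1{2r}\int_{-r}^r|f(x+sv)|\,ds.$$
Katz (1999) proved that
$$|\{M_\Omega f>u\}|\le Cu^{-2}(\log m)\|f\|_2^2.$$

Take $\Omega$ to be the directions of the long sides of our rectangles, and let $M$ be the Hardy–Littlewood maximal operator. Suppose $x$ belongs to one of the rectangles, $R$, with sides $a\ge b$ and long direction $v$. Average $\mathbf 1_{F_\tau}$ over the square of side $2b$, aligned with $R$ and centered at $x+sv$. Then average over $|s|\le a$. The result is at least $|R\cap F_\tau|/(8ab)$.

It follows that $M_\Omega M\mathbf 1_{F_\tau}\ge c$ on $\{g>\tau\}$. Since $M$ is bounded on $L^2$, (3) holds with $h=C\log K$. Lemma 3 completes the case.

### A.4 Case (d)

Again take $\delta=1/10$. Enlarge each $R_x$ about its center so that its sides $a\ge b$ are rounded up to powers of two. Group the good points by $(a,b)$ and by the integer $i$ with $2^i\le p(x)<2^{i+1}$. Each enlarged rectangle has at least one fifth of its area in $F^i=\{p>2^{i-1}\}$.

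We claim that each group can be covered by rectangles of area at least $ab$ and total area at most $C\Lambda|F^i|$.

Split the group according to the grid square of side $a$ containing $x$, and according to which coordinate axis is nearer to the long side. Each part involves only the portion $F$ of $F^i$ near its square. These portions have bounded overlap, so it suffices to treat one part. Rescale it so that $a=1$, and represent the long axes by their intercepts and slopes, which lie in a bounded subset of the plane.

Keep one rectangle for each occupied dyadic parameter square of side $b$. Give each dyadic square of side $r\in[b,1]$ the capacity $r$. The max-flow min-cut theorem on the dyadic tree provides:

- weights $\mu_R\ge0$ on the kept rectangles that respect all capacities, with total weight $W$;
- a cover of the occupied squares by dyadic squares of sides $r\ge b$, with $\sum r=W$.

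Rectangles at parameter distance $\rho$ intersect in area at most $Cb^2/(b+\rho)$. For $f=b^{-1}\sum_R\mu_R\mathbf 1_R$, summing over dyadic distances therefore gives $\int f^2\le CW\log(2/b)$. On the other hand,
$$W/5\le\int_Ff\le|F|^{1/2}\|f\|_2.$$
Thus $W\le C\Lambda|F|$. The centers whose parameters lie in one square of side $r$ fit in a rectangle of area between $r$ and $Cr$. This proves the claim.

Give every covering rectangle at level $i$ the height $2^{i+1}$, and let $g$ be the resulting maximum. This is an envelope. There are at most $C\Lambda^2$ pairs $(a,b)$, and $\sum_i2^i|F^i|\le4$. So the sum of height times area is at most $C\Lambda^3$, which bounds $\int g$. Each rectangle contributes at least $1/K$ to that sum, so $m\le CK\Lambda^3$. Apply Lemma 3. ∎

## B Proof of Theorem 3

Constants here may also depend on $\lambda$, $\varepsilon$ and the integer $r$ of B.5. Part 1 follows from B.1 and B.2. Part 2 then follows from B.4, and part 3 from B.5.

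### B.1 Nikodym$_d$ Implies Small Error

Use the envelope of A.1 with $\delta=1/10$ and $L=\log K$. Its rectangles have sides at least $cK^{-2}$. Choose $w\asymp K^{-2}$ so that the pixels meeting any one of them, $R$, have volume at most $2|R|$.

Let $E$ consist of the pixels in which $F_\tau$ has density at least $1/8$. Then $|E|\le8|F_\tau|$. Each rectangle $R$ making up $\{g>\tau\}$ satisfies
$$|R\cap E|\ge\tfrac12|R|-\tfrac18\cdot2|R|=\tfrac14|R|.$$

Use polar coordinates about any $x\in R$. On some ray, which leaves $R$ at a distance $\rho>0$,
$$\int_0^\rho\mathbf 1_E(x+sv)\,s^{d-1}ds\ge\frac{\rho^d}{4d}.$$
At least a fraction $1/(4d)$ of this segment lies in $E$. Hence $\{g>\tau\}\subset H_{1/(4d)}(E)$. By Nikodym$_d$ and (3), $\int g\le K^{o(1)}$. Lemma 3 gives error $o(\log K)$ with $K^C$ samples.

### B.2 Small Error Implies Nikodym$_d$

Let $\nu(w)$ be the largest gain of a compressed pair with pixel size at least $w$. If $\mathcal E_d(K)=o(\log K)$, then Lemma 2 with $K=w^{-4d^2}$ gives $\nu(w)\le w^{-o(1)}$.

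Put $\beta'=\beta/20$, and let $E$ be a pixel set of bounded diameter. Call a segment *dense* if at least a fraction $1-\beta'$ of it lies in $E$. Let $E^+$ consist of the pixels that meet the concentric triple $3S$ of some dense segment $S$. We claim that
$$|E^+|\le C\log(2/w)\,(1+\nu(w))\,|E|. \tag{4}$$

Take $x\in3S$. Let $t$ be the coordinate in which $S$ has the greatest extent, and call that extent $\ell$. If $\ell<20w$, then $x$ is within $Cw$ of $E$.

Otherwise choose a power of two $u\in(\ell/20,\ell/10]$. The $t$-range of $S$ contains an interval $[t_0-u,t_0+u]$ with
$$t_0\in u\mathbb Z,\qquad2u\le|t(x)-t_0|\le40u.$$
Round the other coordinates of $x$ to $z_0\in u\mathbb Z^{d-1}$. Group the points $x$ by the choice of coordinate and by $(u,z_0,t_0)$.

Translate $(z_0,t_0)$ to the origin and rescale by $1/u$. The pixels meeting one group form a compressed pair with the part of $E$ in $[-100,100]^d$. For fixed $u$ these windows have bounded overlap, and there are $O(\log(2/w))$ values of $u$. This proves (4).

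Now let $S$ be any segment. If it is dense, then $S\subset E^+$. If not, its maximal dense dyadic subsegments cover almost all of $S\cap E$. Their dyadic parents lie in $E^+$ and are not dense. Summing over the maximal parents gives
$$\operatorname{length}(S\cap E^+)\ge\frac{\operatorname{length}(S\cap E)}{1-\beta'}.$$
So a number of iterations of $E\mapsto E^+$ depending only on $\lambda$ and $\delta$ covers $H_\lambda(E)$. The diameters stay bounded, and (4) gives $|H_\lambda(E)|\le w^{-o(1)}|E|$.

### B.3 A Reformulation of Kakeya$_d$

Kakeya$_d$ is equivalent to the following statement holding for all $\lambda,\varepsilon>0$.

$(*)$ Suppose $n$ lines $z=z_a+tv_a$, with $|z_a|_\infty,|v_a|_\infty\le1$, have $w$-separated intercepts $z_a$. If each lies in a pixel set $E$ for a set of times $t\in[0,1]$ of measure at least $\lambda$, then $|E|\ge cw^\varepsilon nw^{d-1}$.

First, tubes and their axes are interchangeable. If a set contains a fraction $\lambda$ of the axis, its $w$-neighborhood fills that fraction of the tube. Conversely, suppose $F$ fills a fraction $\lambda$ of a tube. The pixels in which $F$ has density at least $c\lambda$ have volume at most $C|F|$ and fill a fraction $\lambda/2$ of the tube. After thickening by $w$, they contain that fraction of its axis.

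Second, $\Psi$ exchanges slopes and intercepts, and it is bi-Lipschitz on bounded sets away from $t=0$.

To deduce $(*)$, discard the times $t<\lambda/2$ and apply $\Psi$. Each image line has a unit segment with a fixed positive fraction in the image of $E$. A fixed fraction of these segments lie well inside one unit ball and have $w$-separated directions. Apply Kakeya$_d$ to them.

For the converse, keep a fixed fraction of the tubes whose directions lie in a small cap. Rotate the cap to the $t$-direction and move the ball into $2\le t\le4$. Apply $\Psi$, rescale $z$ by a constant, and keep a fixed fraction of the lines with $w$-separated intercepts. Then $(*)$ applies.

### B.4 Kakeya$_d$ Implies Nikodym$_d$

Each $x\in H_\lambda(E)$ is an endpoint of a segment with at least a fraction $\lambda$ in $E$. Let $t$ be the signed coordinate that increases most along this segment. Choose a power of two $u$ so that the increase lies in $(u/2,u]$. If $u<w$, then $x$ is within $Cw$ of $E$.

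Group the remaining points by the signed coordinate, by $u$, and by the grid cube of side $u$ containing them. For one group, let $E_0$ be the part of $E$ in that cube and its neighbors.

Fix a height $t_0$ and take a maximal $w$-separated subset of the group at that height. After translating and rescaling by $1/u$, statement $(*)$ bounds its size. It follows that the slice has $(d-1)$-dimensional measure at most $Cw^{-\varepsilon}|E_0|/u$.

Integrate over $t_0$. Then sum over the cubes, whose neighborhoods have bounded overlap, and over the $O(\log(2/w))$ values of $u$. This gives
$$|H_\lambda(E)|\le Cw^{-\varepsilon}\log(2/w)\,|E|.$$
Since $\varepsilon$ is arbitrary, Nikodym$_d$ follows.

### B.5 Nikodym in All Dimensions Implies Kakeya$_d$

Take lines and a set $E$ as in $(*)$, discarding the pixels that the lines do not meet over $0\le t\le1$. Delete the layers of $E$ whose slices $E_t$ have measure greater than $2|E|/\lambda$. Each line still lies in $E$ for a set of times $A_a\subset[0,1]$ of measure at least $\lambda/2$.

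Fix an integer $r\ge1$. In dimension $r(d-1)+1$, form the pixel set
$$E^{(r)}=\{(\zeta_1,\dots,\zeta_r,t):\ 0\le t\le1,\ \zeta_j\in E_t\text{ for all }j\}.$$
Its volume is at most $(2|E|/\lambda)^r$.

By Jensen's inequality, the mean of $|A_{a_1}\cap\dots\cap A_{a_r}|$ over all $r$-tuples is at least $(\lambda/2)^r=:2\lambda'$. So at least $\lambda'n^r$ tuples have an intersection of measure at least $\lambda'$. For each of them,
$$(z_{a_1},\dots,z_{a_r},0)\in H_{\lambda'}(E^{(r)}).$$

Thicken $E^{(r)}$ by one pixel. The corresponding set $H_{\lambda'}$ then contains disjoint open balls of radius $w/2$ around these points. After a fixed rescaling, Nikodym$_{r(d-1)+1}$ with $\varepsilon=1$ gives
$$c\,n^rw^{r(d-1)+1}\le Cw^{-1}|E|^r.$$
Hence $|E|\ge cw^{2/r}nw^{d-1}$. Since $r$ is arbitrary, $(*)$ holds, and so does Kakeya$_d$. ∎
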